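# Sharp length and complexity bounds for the alternating proximal gradient method in sparse nonnegative Tucker decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse nonnegative Tucker decomposition (NTD) is often computed by the alternating proximal gradient method (APG), whose iterates were shown by Xu to converge to a stationary point. That theorem gives no a priori bound on the distance travelled, and the standard explicit complexity for reaching an $\epsilon$-stationary point is $O(\epsilon^{-2})$. Under Xu's assumptions, we bound the total path length and the sum of all stationarity residuals by explicit constants. This improves the complexity to $O(\epsilon^{-1})$, uniformly over the data, the starting point and the admissible parameters. For fixed core size, data norm, initial objective and parameters, the constants are independent of the dimensions of the data. They are exponential in an effective number of unknowns, and we prove that this cannot be avoided. For fourth-order tensors with $\nu$ unknowns and polynomially bounded parameters, the worst-case complexity for small $\epsilon$ is $2^{\Theta(\nu)}/\epsilon$. The upper bounds extend to missing values.

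## 1. Introduction

Measurements indexed by several variables, such as channel, time and subject, form a tensor. The Tucker model summarizes such an array by a small core tensor and one factor matrix per index. If these are nonnegative and sparse, the data are described as sums of a few parts. This makes sparse NTD useful for signals, images and text.

This paper concerns the APG method of Xu [19]. The main theorem of [19] states that the iterates converge to a stationary point. It does not say how far they travel, or how long they take to become nearly stationary. We answer both questions in the worst case.

### 1.1. Related work

The proof in [19] follows Xu and Yin [20] and uses the Kurdyka–Łojasiewicz (KL) inequality. Later work covers nonconvex regularizers [3], essentially cyclic orders [21], inertial steps without restarts [10], random orders [1], and noncoercive models through a modified update [22]. These results give finite length for each run, and in several cases asymptotic rates. Their constants come from a KL inequality near the unknown limit, so they are not bounded in terms of the input. To our knowledge, the best explicit complexity for APG is the $O(\epsilon^{-2})$ bound obtained by summing the descent inequality. For general smooth functions, that exponent is sharp for steepest descent even in fixed dimension [4].

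The closest results for discrete methods are due to Josz [13] and to Josz, Lai and Li [14, 15]. They bound the length of gradient, momentum and proximal iterations uniformly over a bounded set of starting points. The objective is fixed, the step size must be sufficiently small, and neither the threshold nor the bound is explicit.

In continuous time, D'Acunto and Kurdyka [5] bound the length of gradient trajectories of a polynomial in terms of its degree and dimension. Lemma A.1 below adapts their valley-curve argument and is an integrated form of Yomdin's estimate for nearly critical values [23]. Our removal of inactive rows resembles safe screening for the lasso [7].

The lower bound is inspired by Nesterov's Chebyshev–Rosenbrock function, whose valley is exponentially long [12]. Encoding polynomial equations in tensor problems is familiar from hardness proofs [11]. Our control of the factor norms is related to the balancing identities in [6].

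### 1.2. Overview of tensor

We follow the notation of [16]. The mode-$n$ product is $\times_n$, and $\mathbf M_{(n)}$ is the mode-$n$ matricization of $\mathcal M$. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $|V|$ is the Lebesgue measure of $V\subset\mathbb R$.

The unknowns form $N+1$ blocks $x=(x_0,\dots,x_N)$. Here $x_0=\mathcal C\in\mathbb R^{R_1\times\cdots\times R_N}$ is the core and $x_n=\mathbf A_n\in\mathbb R^{I_n\times R_n}$ are the factors. The total number of entries is $\nu$. The map
$$\mathcal X(x)=\mathcal C\times_1\mathbf A_1\cdots\times_N\mathbf A_N$$
is linear in each block, and $\|\mathcal X(x)\|\le\prod_i\|x_i\|$.

### 1.3. Contributions

Given $\mathcal M\ge0$ and positive weights $\lambda_0,\dots,\lambda_N$, the problem is
$$\min_{x\ge0}\ F(x)=\ell(x)+\sum_{i=0}^N\lambda_i\|x_i\|_1,\qquad \ell(x)=\tfrac12\|\mathcal X(x)-\mathcal M\|^2.\tag{1.1}$$

We strengthen the theorem of [19] to an explicit bound on the length of every run. It follows that only $O(1/\epsilon)$ iterates of the entire run fail to be $\epsilon$-stationary. The proof does not use the KL inequality.

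We then construct instances on which every admissible choice of step sizes and extrapolation weights needs $\Omega(1/\epsilon)$ iterations, with an exponentially large constant.

### 1.4. Outline

Section 2 recalls the method and states the upper and lower bounds. Section 3 treats missing values, Section 4 gives extensions, and Section 5 concludes. The main proofs are in the appendices.

## 2. Sparse nonnegative Tucker decomposition

### 2.1. APG for sparse NTD

We number the block updates by $t=1,2,\dots$. If update $t$ acts on block $i$, then $d_t=x_i^t-x_i^{t-1}$, and $t^-$ is the preceding update of that block. At the first update of a block we set $d_{t^-}=0$ and $\omega_t=0$.

**Algorithm 1** (Xu [19]). Start from $x^0\ge0$ and repeatedly visit the blocks in the order $0,1,0,2,\dots,0,N$. At update $t$, on block $i$:

1. Choose a Lipschitz constant $L_t$ of $\nabla_i\ell(\cdot,x^{t-1}_{-i})$ and a weight $\omega_t\ge0$.
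2. Set $\hat x_i=x_i^{t-1}+\omega_td_{t^-}$ and
$$x_i^t=\max\Big(0,\ \hat x_i-\frac{\nabla_i\ell(\hat x_i,x_{-i}^{t-1})+\lambda_i}{L_t}\Big).\tag{2.1}$$

One *iteration* consists of $2N$ updates, and $\mathcal W^k=x^{2Nk}$.

In [19], a core–factor pair of updates is redone with zero weights if it increases $F$. We count only accepted updates, so this safeguard is one way of choosing $\omega_t$. Our results hold with or without it.

### 2.2. Parameter settings

As in [19], we assume that for some $0<L_d\le L_u$ and $0\le\delta<1$,
$$L_d\le L_t\le L_u,\qquad \omega_t\le\delta\sqrt{L_{t^-}/L_t}.\tag{2.2}$$
The implementation in [19] takes the larger of $1$ and the smallest Lipschitz constant. It caps the FISTA weights using $\delta=0.9999$.

### 2.3. Convergence results

On the nonnegative orthant, $F$ agrees with a polynomial $p$ of degree $2N+2$. Let $\mathcal N(x)$ be the normal cone of the orthant at $x$, and define the residual
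$$\rho(x)=\operatorname{dist}\big(0,\nabla p(x)+\mathcal N(x)\big).$$
A point is stationary if $\rho(x)=0$, and $\epsilon$-stationary if $\rho(x)\le\epsilon$.

Put $F_0=F(x^0)$, $\lambda_{\min}=\min_i\lambda_i$, and
$$r=\max(1,F_0/\lambda_{\min}),\qquad L_G=(2N+1)r^{2N}+Nr^{N-1}\|\mathcal M\|,\qquad \beta=\sqrt{2L_u}+NL_G\sqrt{2/L_d}.$$
The *effective number of unknowns* is
$$\bar\nu=\prod_{n=1}^NR_n+\sum_{n=1}^NR_n\min\Big(I_n,\Big\lfloor\frac{4r^{2N}\|\mathcal M\|^2}{\lambda_n^2}\Big\rfloor\Big)\le\nu.$$
Finally, let
$$K=(8N+9)^{\bar\nu+2},\qquad \Sigma=\frac{16K\big(\beta r+6\sqrt{NF_0}\big)}{1-\delta^2}.$$

**Theorem 2.1.** Let all $\lambda_i$ be positive. Every run of Algorithm 1 that satisfies (2.2) obeys
$$\sum_{t\ge1}\|x^t-x^{t-1}\|\le\sqrt{2N/L_d}\;\Sigma,\qquad \sum_{k\ge1}\rho(\mathcal W^k)\le\beta\Sigma.\tag{2.3}$$
In particular, $\mathcal W^k$ converges to a stationary point of (1.1). For every $\epsilon>0$,
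$$\#\{k\ge1:\rho(\mathcal W^k)>\epsilon\}\le\min\Big(\frac{\beta\Sigma}{\epsilon},\ \frac{4\beta^2F_0}{(1-\delta^2)\epsilon^2}\Big).\tag{2.4}$$

**Remark 2.1.** The second term in (2.4) is the standard estimate; the first is new. No rank, complementarity or genericity condition is needed. For the implementation in [19], one may take $L_d=1$ and $L_u=r^{2N}$. Replacing each minimum in $\bar\nu$ by its second argument gives bounds in which $I_1,\dots,I_N$ do not appear.

### 2.4. Worst-case instances

**Theorem 2.2.** There is an absolute constant $c$ with the following property. Let $N\in\{3,4\}$, let $m\ge2$ be an integer, and let $0\le\delta<1$ and $L_u\ge(20m)^{2N}$. Put
$$\Pi=\Big(\frac{mL_u}{1-\delta}\Big)^c,\qquad\text{and let}\quad 0<\epsilon\le 2^{-m}/\Pi.$$
There are an instance of (1.1) and a positive starting point such that:

1. The core is $2\times\cdots\times2$ and $\mathcal M$ is positive. All $I_n$ equal $2m+2$, except that $I_3=(2m+1)^2+1$ when $N=3$.
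2. All $\lambda_i$ lie in $[1,m^c]$, and $\|\mathcal M\|+F_0\le m^c$.
3. Every run satisfying (2.2) has
$$\rho(\mathcal W^k)>\epsilon\quad\text{for all }k\le\frac{2^m}{\Pi\epsilon},\qquad\quad \sum_{k\ge1}\|\mathcal W^k-\mathcal W^{k-1}\|\ge\frac{2^m}{\Pi}.$$

On these instances, the step-size rule of [19] gives $L_t=(20m)^{2N}$ for all $t$.

**Remark 2.2.** For $N=4$ the instances have $\nu=16m+32$ unknowns. Consider fourth-order problems in which $F_0$, $\|\mathcal M\|$, $1/\lambda_{\min}$, $L_u$, $1/L_d$ and $1/(1-\delta)$ are bounded by a fixed, sufficiently large power of $\nu$. By the two theorems, the worst-case length is $2^{\Theta(\nu)}$. The worst-case complexity for small $\epsilon$ is $2^{\Theta(\nu)}/\epsilon$.

**Remark 2.3.** Fix $\delta$, take $L_u=(20m)^{2N}$, and choose the largest $m$ allowed for a given small $\epsilon$. Then $m=O(\log(1/\epsilon))$, and at least $\epsilon^{-2}/\operatorname{polylog}(1/\epsilon)$ iterations are needed. Hence no bound polynomial in the sizes and parameters can have an exponent below $2$. Both terms in (2.4) are therefore needed.

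## 3. Sparse nonnegative Tucker decomposition with missing values

Suppose only the entries in $\Omega$ are observed. The objective $F_\Omega$ is (1.1) with the loss $\frac12\|\mathcal P_\Omega(\mathcal X(x)-\mathcal M)\|^2$. Following [19], iteration $k$ uses the completed tensor $\mathcal M^{k-1}$, where
$$\mathcal M^k=\mathcal P_\Omega\mathcal M+\mathcal P_{\Omega^c}\mathcal X(\mathcal W^k).$$
We use this formula for $k=0$ as well.

**Corollary 3.1.** Theorem 2.1 holds for $F_\Omega$ and its residual after three changes. Replace $\|\mathcal M\|$ by $\|\mathcal P_\Omega\mathcal M\|$ in $\bar\nu$, replace it by $\|\mathcal P_\Omega\mathcal M\|+r^{N+1}$ in $L_G$, and double $\beta$.

*Proof.* At $\mathcal W^k$, the objective with data $\mathcal M^k$ has the same value and gradient as $F_\Omega$. Refreshing the data does not increase this value, so (B.2) and (B.3) remain valid.

Also $\|\mathcal M^k\|\le\|\mathcal P_\Omega\mathcal M\|+r^{N+1}$. A refresh changes the gradient by at most
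$$(N+1)r^{2N}\|\mathcal W^k-\mathcal W^{k-1}\|\le\beta S_k,$$
with $S_k$ as in Appendix B. Thus (B.5) holds with $2\beta$. Lemma A.2 applies to $F_\Omega$ because $\mathcal P_\Omega\mathcal X(x)\ge0$. Section B.2 is unchanged. ∎

## 4. Extensions

**Bounds and signed cores.** In [19], a block with $\lambda_i=0$ is confined entrywise to an interval $[0,\tau]$. A penalized core may also be allowed to have either sign. Update (2.1) then becomes the corresponding proximal step.

For a feasible starting point, Theorem 2.1 holds in both cases with
$$K=(16N+17)^{\nu+2},\qquad r=\max\big(1,\ F_0/\lambda_++\tau\sqrt\nu\big).$$
Here $\lambda_+$ is the least positive weight, and $F_0/\lambda_+$ is omitted if there is none.

Only Lemma A.2 changes. We skip the removal of rows and classify each coordinate as lying at a bound or at zero, or as free with a given sign. The objective is a polynomial in the free coordinates of each pattern. With $g=2N+2$, the two sums in that lemma are at most $(4g)^2(8g+1)^\nu\le K$ and $8g\nu(4g+1)^\nu r\le Kr$.

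**Other orders.** An iteration may be any list of at most $T$ updates that contains every block. The same proof gives Theorem 2.1 with $\beta=\sqrt{2L_u}+L_G\sqrt{NT/L_d}$. In addition, $T$ replaces $2N$ in (2.3), and $TF_0/2$ replaces $NF_0$ in $\Sigma$.

## 5. Conclusions

Under the assumptions of Xu's theorem, APG has an explicitly bounded path length and complexity $O(1/\epsilon)$. The order in $\epsilon$ is optimal for third- and fourth-order tensors. For fourth-order tensors, the exponential dependence on the number of unknowns is also optimal up to the constant in the exponent.

For third-order tensors our lower bound is exponential only in $\sqrt\nu$, and we give no lower bound for $N\le2$. The hard starting points are specially chosen, so better bounds for random starts are not excluded.

## Appendix A. Nearly critical values

Besides Sard's theorem and the area formula [8], we use two classical bounds.

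- **Milnor [17].** A real algebraic set in $\mathbb R^j$ defined by equations of degree at most $q$ has at most $q(2q-1)^{j-1}$ connected components.
- **Bézout [2, §11.5].** A square polynomial system has at most as many nonsingular real solutions as the product of its degrees.

**Lemma A.1.** Let $P$ be a polynomial on $\mathbb R^j$ of degree at most $g$, where $g\ge2$. Put
$$V(\epsilon)=\{P(x):\|x\|\le r,\ \|\nabla P(x)\|\le\epsilon\}.$$
Then $V(\epsilon)$ is a union of at most $(4g)^{j+2}$ compact intervals, and
$$\int_0^\infty\frac{|V(\epsilon)|}{\epsilon^2}\,d\epsilon\le4j(2g)^{j+1}r.\tag{A.1}$$

*Proof.* The case $j=0$ is trivial. For $j\ge1$, $V(\epsilon)$ is a continuous image of the compact algebraic set
$$\{(x,z,z'):\|x\|^2+z^2=r^2,\ \|\nabla P(x)\|^2+z'^2=\epsilon^2\}.$$
Milnor's bound gives the first claim.

For $\tau$ in the range of $P$ on the ball, let
$$\phi(\tau)=\min\{\|\nabla P(x)\|:\|x\|\le r,\ P(x)=\tau\}.$$
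This function is lower semicontinuous. By Tonelli's theorem, the integral in (A.1) equals $\int d\tau/\phi(\tau)$.

Regard $P$ and $G=\|\nabla P\|^2$ as functions of $y=(x,z)\in\mathbb R^{j+1}$, and let $\mathbb S=\{\|y\|=r\}$. Take a regular value $w$ of the map
$$\mathbb S\times\mathbb R^2\to\mathbb R^{j+1},\qquad (y,\mu_1,\mu_2)\mapsto\nabla G(y)-\mu_1\nabla P(y)-\mu_2y.$$
Its preimage $\Gamma$ is a smooth curve, possibly disconnected.

For each $l\le j$ and almost every $h$, the points of $\Gamma\cap\{x_l=h\}$ are nonsingular solutions of a square system. This system has $j+1$ equations of degree at most $2g$, one quadratic equation and one linear equation. So there are at most $2(2g)^{j+1}$ such points. The area formula gives
$$\int_\Gamma\|dx\|\le\sum_{l=1}^j\int_{-r}^r\#(\Gamma\cap\{x_l=h\})\,dh\le4j(2g)^{j+1}r.$$

Almost every $\tau$ in the range is a regular value of $P|_{\mathbb S}$. For such $\tau$, minimize $G(y)-\langle w,y\rangle$ over $\mathbb S\cap\{P=\tau\}$. By the Lagrange multiplier rule, a minimizer lifts to a point of $\Gamma$. At that point $G\le\phi(\tau)^2+2r\|w\|$.

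Apply the area formula to $P$ on the part of $\Gamma$ where $G\le\phi(P)^2+2r\|w\|$. Since $|dP|\le\sqrt G\,\|dx\|$,
$$\int\frac{d\tau}{\sqrt{\phi(\tau)^2+2r\|w\|}}\le\int_\Gamma\|dx\|.$$
Let $w\to0$ through nonzero regular values and use Fatou's lemma. ∎

**Lemma A.2.** For each $\epsilon>0$ there is a union $\mathcal V(\epsilon)$ of at most $K$ compact intervals such that
$$x\ge0,\quad F(x)\le F_0,\quad\rho(x)\le\epsilon\quad\Longrightarrow\quad F(x)\in\mathcal V(\epsilon).$$
Moreover, $\int_0^\infty|\mathcal V(\epsilon)|\,\epsilon^{-2}\,d\epsilon\le Kr$.

*Proof.* For $\epsilon\ge\lambda_{\min}/2$, take $\mathcal V(\epsilon)=[0,F_0]$. This range contributes at most $2r$ to the integral.

Now let $\epsilon<\lambda_{\min}/2$, and let $x$ be as in the statement. Then $\|x\|\le\|x\|_1\le r$. Write the mode-$n$ matricization of $\mathcal X(x)$ as $\mathbf A_n\mathbf B_n$, where $\mathbf B_n\ge0$ and $\|\mathbf B_n\|\le r^N$. Since $\mathbf A_n\mathbf B_n\mathbf B_n^\top\ge0$,
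$$\frac{\partial p}{\partial(\mathbf A_n)_{il}}\ge\lambda_n-r^N\|\mathbf M_{(n)}(i,:)\|.$$
At a positive entry, the partial derivative has absolute value at most $\rho(x)<\lambda_n/2$. So row $i$ of $\mathbf A_n$ vanishes unless $\|\mathbf M_{(n)}(i,:)\|>\lambda_n/(2r^N)$. The support $J$ of $x$ therefore lies in a fixed set of at most $\bar\nu$ coordinates.

Let $p_J$ be the restriction of $p$ to the coordinates in $J$. Then $\|\nabla p_J(x_J)\|\le\epsilon$. Define $\mathcal V(\epsilon)$ as the union, over all possible $J$, of the sets in Lemma A.1 for $p_J$.

With $g=2N+2\ge4$, the number of intervals is at most
$$\sum_J(4g)^{|J|+2}\le(4g)^2(4g+1)^{\bar\nu}\le K.$$
Since $\bar\nu(2g+1)^{\bar\nu}\le(4g+1)^{\bar\nu}$, the full integral is at most
$$2r+8g\bar\nu(2g+1)^{\bar\nu}r\le Kr.\qquad∎$$

## Appendix B. Proof of Theorem 2.1

### B.1. Descent and residual estimates

These estimates are standard [19, 20, 18]. We derive them to record the constants. Put $e_t=\sqrt{L_t}\|d_t\|$, with $e_{t^-}=0$ at a first update.

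Update (2.1) minimizes an $L_t$-strongly convex model of $F$ over the feasible values of block $i$. The model dominates $F$. By block convexity, it exceeds $F$ at a point $z$ by at most $\frac{L_t}2\|z-\hat x_i\|^2$. Comparing $z=x_i^{t-1}$ with the minimizer gives
$$F(x^{t-1})-F(x^t)\ge\tfrac12e_t^2-\tfrac{\delta^2}2e_{t^-}^2.\tag{B.1}$$

Let $\kappa=(1-\delta^2)/4$. Define $E^t$ as $F(x^t)$ plus $(1+\delta^2)/4$ times the sum, over all blocks, of the latest value of $e^2$ for that block. Then $E^0=F_0$, and
$$E^{t-1}-E^t\ge\kappa(e_t^2+e_{t^-}^2).\tag{B.2}$$
In particular, $F(x^t)\le F_0$, $\|x^t\|\le r$ and $e_t^2\le4F_0$.

Write $E_k=E^{2Nk}$. Let $S_k\ge0$ be defined by $S_k^2=\sum(e_t^2+e_{t^-}^2)$, summed over the updates of iteration $k$. Then
$$E_{k-1}-E_k\ge\kappa S_k^2,\qquad 0\le E_k-F(\mathcal W^k)\le\tfrac12S_k^2,\qquad S_k\le4\sqrt{NF_0}.\tag{B.3}$$
By the Cauchy–Schwarz inequality,
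$$\sum_{t\text{ in iteration }k}\|d_t\|\le\sqrt{2N/L_d}\,S_k.\tag{B.4}$$

On the ball of radius $r$, multilinearity gives
$$\|\mathcal X\|\le r^{N+1},\qquad\|D\mathcal X[h]\|\le\sqrt{N+1}\,r^N\|h\|,\qquad\|D^2\mathcal X[h,h]\|\le Nr^{N-1}\|h\|^2.$$
Hence $\nabla\ell$ is $L_G$-Lipschitz there.

Let $t$ be the last update of block $i$ in iteration $k$. Its block Hessian $\mathbf H$ satisfies $0\preceq\mathbf H\preceq L_t\mathbf I$. The optimality condition for (2.1) gives
$$(\mathbf H-L_t\mathbf I)(x_i^t-\hat x_i)\in\nabla_ip(x^t)+\mathcal N(x_i^t).$$
The left side has norm at most $\sqrt{L_u}(e_t+e_{t^-})$.

Passing from $x^t$ to $\mathcal W^k$ leaves block $i$ fixed. It changes $\nabla_ip$ by at most $L_G\sqrt{2N/L_d}\,S_k$, and not at all for the final block. Combining the blocks,
$$\rho(\mathcal W^k)\le\beta S_k.\tag{B.5}$$

### B.2. Global convergence

We count the iterations of each size. For $h>0$, let $n(h)$ be the number of $k$ with $h/2<S_k\le h$. For every such $k$, Lemma A.2, (B.3) and (B.5) give
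$$E_k\in\mathcal V(\beta h)+[0,h^2/2].$$
This set is covered by at most $K$ intervals of total length at most $|\mathcal V(\beta h)|+Kh^2/2$.

If $k<k'$ are both counted, then $E_k-E_{k'}\ge\kappa S_{k'}^2>\kappa h^2/4$. An interval of length $l$ thus contains at most $1+4l/(\kappa h^2)$ of these values. Therefore
$$n(h)\le\frac{4|\mathcal V(\beta h)|}{\kappa h^2}+\frac{3K}{\kappa}.$$

Iteration $k$ is counted exactly when $h\in[S_k,2S_k)$, which is an interval of length $S_k$. Also $n(h)=0$ for $h\ge8\sqrt{NF_0}$. By Tonelli's theorem and Lemma A.2,
$$\sum_{k\ge1}S_k=\int_0^\infty n(h)\,dh\le\frac{4\beta Kr+24K\sqrt{NF_0}}{\kappa}=\Sigma.$$

With (B.4) and (B.5), this proves (2.3) and the first bound in (2.4). The second bound follows from $\sum_kS_k^2\le F_0/\kappa$. Finite length implies convergence. The limit is stationary because $\rho(\mathcal W^k)\to0$ and $\mathcal N$ has a closed graph. ∎

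## Appendix C. Proof of Theorem 2.2

Let $\Lambda=mL_u/(1-\delta)\ge2$. In this appendix, $U\lesssim V$ and $U=O(V)$ mean $|U|\le\Lambda^{c'}V$ for an absolute constant $c'$. We use a parameter $0<\gamma\le\Lambda^{-c_0}$, where $c_0$ is a sufficiently large absolute constant.

### C.1. A rank-one problem with a long valley

Regard $\mathbb E=\mathbb R\times\mathbb C^m$ as a real Euclidean space. Write its elements as $a=(a_0,\dots,a_m)$, with $a_0$ real.

Put $\mu=(30m)^{-1/2}$. Define a real linear map $\mathbf Q$ on $\mathbb E\otimes\mathbb E$ by letting $\mathbf Q(a\otimes b)$ be $\mu$ times the list
$$(a_0b_j-a_jb_0)_{j=1}^m,\quad\big(\operatorname{Re}(a_j\bar b_j)-a_0b_0\big)_{j=1}^m,\quad(a_jb_j-a_0b_{j+1})_{j=1}^{m-1},\quad\sqrt\gamma\,(a_0b_1-a_0b_0).\tag{C.1}$$
The list has $5m$ real components. Each has at most three nonzero coefficients, all of modulus at most one. Hence $\mathbf G=\mathbf I-\mathbf Q^\top\mathbf Q$ satisfies $\frac12\mathbf I\preceq\mathbf G\preceq\mathbf I$.

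The variables are $y_0\in\mathbb R$, $y_1=a\in\mathbb E$ and $y_2=b\in\mathbb E$. For $N=3$ we add $y_3\in\mathbb E\otimes\mathbb E$, and for $N=4$ we add $y_3,y_4\in\mathbb E$.

Let $\mathcal T$ be the order-$N$ tensor whose unfolding, with modes $1,2$ as rows, is $\mathbf G$. Then $\|\mathcal T\|\le2m+1$. Set
$$\mathcal Y=y_0\,y_1\otimes\cdots\otimes y_N,\qquad f(y)=\tfrac12\|\mathcal Y\|^2-\langle\mathcal T,\mathcal Y\rangle+\tfrac12.$$

For $\mathcal Y\ne0$, write $\mathcal Y=\sigma\,\xi\otimes\xi'$, where $\sigma=\|\mathcal Y\|$ and $\xi=a\otimes b/(\|a\|\|b\|)$. Both $\xi$ and $\xi'$ are unit vectors. Expanding gives
$$f=\tfrac12(\sigma-1)^2+\tfrac\sigma2\Big(\langle\xi-\xi',\mathbf G(\xi-\xi')\rangle+\|\mathbf Q\xi\|^2+\|\mathbf Q\xi'\|^2\Big).\tag{C.2}$$
In particular, $f\ge0$ everywhere.

We start from
$$y_0=1,\qquad a=b=\frac{(1,w_1,\dots,w_m)}{\sqrt{m+1}},\qquad w_j=\exp(\mathrm i\,2^{j-2}\pi).$$
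We take $y_3=a\otimes b$ if $N=3$, and $(y_3,y_4)=(a,b)$ if $N=4$. All blocks have norm one, and only the last entry of (C.1) is nonzero. The initial value of $f$ is at most $\gamma$.

### C.2. Embedding in sparse NTD

Let $s=20m$ and $I_n=1+\dim y_n$. Choose orthogonal matrices $\mathbf U_n$ of order $I_n$ and $\mathbf V$ of order $2$, each with a constant positive first column.

Write $s\oplus\mathcal Z$ for the block-diagonal array with $s$ at position $(1,\dots,1)$ and $\mathcal Z$ on the positions whose indices are all at least $2$. Define
$$\mathcal M=\big((s^{N+1}+1)\oplus\mathcal T\big)\times_1\mathbf U_1\cdots\times_N\mathbf U_N,\qquad\lambda_0=\frac{s^N}{2^{N/2}},\qquad\lambda_n=\frac{s^N}{\sqrt{2I_n}}.$$
Embed $y$ isometrically by
$$\mathcal C=(s\oplus y_0)\times_1\mathbf V\cdots\times_N\mathbf V,\qquad\mathbf A_n=\mathbf U_n(s\oplus y_n)\mathbf V^\top.\tag{C.3}$$

Every entry of $\mathcal M$ is at least $s^{N+1}/(16m^2)-(2m+1)>0$. If all $\|y_i\|\le2$, the point (C.3) is positive, since $s/\sqrt{2I_n}>2$ and $s/2^{N/2}>2$. Claims 1 and 2 of the theorem follow.

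In the rotated coordinates, the penalty part of $p$ is $s^N$ times the sum of the first entries of the blocks. At (C.3), the fitting error is $(-1)\oplus(\mathcal Y-\mathcal T)$. The gradient of $\ell$ in block $i$ is therefore $(-s^N)\oplus\nabla_if$. It follows that
$$\nabla_ip=0\oplus\nabla_if.$$

As long as the block norms stay at most $2$, the projection in (2.1) is inactive. Algorithm 1 then reduces to
$$\hat y_i=y_i^{t-1}+\omega_td_{t^-},\qquad y_i^t=\hat y_i-\nabla_if(\hat y_i,y_{-i}^{t-1})/L_t,\tag{C.4}$$
and $\rho=\|\nabla f\|$. The smallest block Lipschitz constants of $\ell$ equal $s^{2N}$ there, so $L_t\ge s^{2N}$.

### C.3. The iterates remain in the valley

Let $\mathcal R$ be the set of $y$ such that
$$\tfrac12\le\|y_i\|\le2\ \text{ for all }i,\qquad a_0,b_0>0,\qquad|a_j|\le2a_0,\quad|b_j|\le2b_0\ \text{ for all }j.$$
Consider an initial part of the run that lies in $\mathcal R$. The proof of (B.2) applies to (C.4) and $f\ge0$. It gives
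$$f(y^t)\le\gamma,\qquad\|d_t\|\le2\sqrt\gamma,\qquad\sum_t\|d_t\|^2\lesssim\gamma.\tag{C.5}$$
These bounds also hold for the next step of (C.4).

**The norms.** The number
$$\chi=\langle\nabla_if,y_i\rangle=f+\tfrac12(\sigma^2-1)$$
does not depend on $i$. For an update of block $i$, put
$$D_t=\prod_{l\ne i}\|y_l^{t-1}\|^2,\qquad\Delta_t=\|y_i^t\|^2-\|y_i^{t-1}\|^2,\qquad q_t=\|d_t\|^2+\|d_{t^-}\|^2.$$

The gradient used in (C.4) is $O(\sqrt{q_t})$. So the values of $f$ at the old, extrapolated and new points differ by $O(q_t)$. Writing $\hat\chi$ for the value of $\chi$ at the extrapolated point, we obtain
$$\begin{aligned}\|\hat y_i\|^2-\|y_i^{t-1}\|^2&=\omega_t\Delta_{t^-}+O(q_t),&\qquad\hat\chi&=\chi_{t-1}+\tfrac12D_t\omega_t\Delta_{t^-}+O(q_t),\\ \|y_i^t\|^2-\|\hat y_i\|^2&=-2\hat\chi/L_t+O(q_t),&\chi_t&=\chi_{t-1}+\tfrac12D_t\Delta_t+O(q_t).\end{aligned}$$

Set
$$z_t=\tfrac12\sqrt{D_tL_t}\,\Delta_t,\qquad P_t=D_t/L_t\in[4^{-N}/L_u,\,1],\qquad\alpha_t=\omega_t\sqrt{\frac{D_tL_t}{D_{t^-}L_{t^-}}},$$
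with $\alpha_t=z_{t^-}=0$ at a first update. The relations above become
$$z_t=(1-P_t)\alpha_tz_{t^-}-\sqrt{P_t}\,\chi_{t-1}+O(q_t),\qquad\chi_t=\chi_{t-1}+\sqrt{P_t}\,z_t+O(q_t).\tag{C.6}$$
By (C.5), $D_t/D_{t^-}=1+O(\sqrt\gamma)$. Hence $\alpha_t\le\delta':=(1+\delta)/2$.

Consider (C.6) with the same coefficients but without the error terms. Direct expansion gives
$$\chi_{t-1}^2+\alpha_t^2z_{t^-}^2-\chi_t^2-z_t^2=P_t\alpha_t^2z_{t^-}^2+(1-P_t)(z_t-\alpha_tz_{t^-})^2\ge0.$$
Let $\Phi$ be $\chi^2$ plus $(1+\delta'^2)/2$ times the sum of the latest $z^2$ of each block. Every update decreases $\Phi$ by at least $\frac{1-\delta'^2}2(z_t^2+z_{t^-}^2)$.

Each block occurs in every iteration, and $\chi_{t-1}^2\le2(z_t^2+z_{t^-}^2)/P_t$. So one iteration of the linear recursion contracts the norm $\sqrt\Phi$ by a factor $1-\eta$, with $1/\eta\lesssim1$. Single updates do not increase this norm.

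Restoring the errors and summing the geometric series yields
$$\sum_t|\Delta_t|\lesssim\sum_t\sqrt{\Phi_t}\lesssim|\chi_0|+\sum_tq_t\lesssim\gamma.$$
Thus every block norm is $1+O(\gamma)$.

**The directions.** By (C.2) and (C.5),
$$|\sigma-1|+\|\xi-\xi'\|+\|\mathbf Q\xi\|\lesssim\sqrt\gamma.\tag{C.7}$$
In $\mathcal R$, the entry $\xi_{00}=a_0b_0/(\|a\|\|b\|)$ is at least $1/(4m+1)$. Put $u_j=a_j/a_0$ and $v_j=b_j/b_0$. The first three groups in (C.1) now give
$$|u_j-v_j|\lesssim\sqrt\gamma,\qquad\big||v_j|-1\big|\lesssim\sqrt\gamma,\qquad|v_{j+1}-v_j^2|\lesssim\sqrt\gamma.\tag{C.8}$$

For $c_0$ large, a step of length at most $2\sqrt\gamma$ cannot leave $\mathcal R$ from a point satisfying these estimates. By induction, the whole run follows (C.4), stays in $\mathcal R$, and satisfies (C.5), (C.7) and (C.8).

### C.4. Length and number of iterations

Follow the arguments $\vartheta_j=\arg v_j$ continuously along the polygonal path of the run, starting from $\vartheta_j=2^{j-2}\pi$. Each update changes them by $O(\|d_t\|)$.

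The difference $\vartheta_{j+1}-2\vartheta_j$ starts at zero and moves in small steps. By (C.8), it stays within $O(\sqrt\gamma)$ of $2\pi\mathbb Z$. It therefore has absolute value at most $0.1$ at every iterate. Consequently,
$$|\vartheta_m-2^{m-1}\vartheta_1|\le0.1\cdot2^{m-1}.$$

Suppose $|\vartheta_1-\pi/2|>\pi/4$ at $\mathcal W^k$. Then $\vartheta_m$ has changed by at least $2^{m-2}$. Block $b$ is updated once per iteration, so (C.5) and the Cauchy–Schwarz inequality give
$$2^m\lesssim\sum_{l\le k}\|\mathcal W^l-\mathcal W^{l-1}\|\lesssim\sqrt{k\gamma}.\tag{C.9}$$

It remains to bound the residual from below. Rotate $\mathbb E$ by $a_j\mapsto e^{\mathrm i2^{j-1}\tau}a_j$ for $j\ge1$. Apply this rotation to $y_1,\dots,y_N$, using the induced rotation of $\mathbb E\otimes\mathbb E$ when $N=3$. The speed of this motion is $O(2^m)$.

The rotation preserves $\sigma$ and $\langle\xi,\xi'\rangle$. It also preserves the contribution of the first three groups in (C.1) to $\langle\mathbf Q\xi,\mathbf Q\xi'\rangle$, since each of their entries is multiplied by a number of modulus one. Only the last entry contributes to the derivative.

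Let $\xi_{01}$ denote the complex entry corresponding to $a_0b_1$, so that $\xi_{01}=\xi_{00}v_1$. By (C.7) and (C.8),
$$\frac{df}{d\tau}\Big|_{\tau=0}=\sigma\gamma\mu^2\big(\xi'_{00}\operatorname{Im}\xi_{01}+\xi_{00}\operatorname{Im}\xi'_{01}\big)=\gamma\mu^2\big(2\xi_{00}^2\sin\vartheta_1+O(\sqrt\gamma)\big).$$
It follows that
$$|\vartheta_1-\pi/2|\le\pi/4\quad\Longrightarrow\quad\gamma2^{-m}\lesssim\rho.\tag{C.10}$$

By Theorem 2.1, $\rho(\mathcal W^k)\to0$. Hence $\vartheta_1$ eventually leaves this interval, and (C.9) gives the lower bound on the length.

Finally, (C.9) and (C.10) give a number $\Pi_1=\Lambda^{c_1}$, with $c_1$ absolute, such that
$$\rho(\mathcal W^k)>\frac{\gamma2^{-m}}{\Pi_1}\qquad\text{for all }k\le\frac{4^m}{\Pi_1\gamma}.$$
Take $\gamma=\Pi_12^m\epsilon$. This is admissible when $c\ge c_0+c_1$. Then $\rho(\mathcal W^k)>\epsilon$ for all $k\le2^m/(\Pi_1^2\epsilon)$. Enlarging $c$ completes the proof. ∎
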